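# An Airy Limit Law for Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### With a Lower Bound for Two-Valued Regression Surfaces

**Abstract.** Free Discontinuity Regression estimates a surface and its jumps by solving a convexified Mumford–Shah problem on a grid. We find the exact leading-order error of this estimator in every dimension $d\ge2$, for surfaces that take two values separated by a smooth boundary. We assume sub-Gaussian noise, enough observations per cell, uniformly consistent density weights, a fixed jump penalty, and a fidelity weight $\lambda$ that is large but $o(N)$, where $N$ is the number of cells per side. On the scale of $(N/\lambda)^{1/3}$ cells, the solution converges to a profile given by Airy functions, and the estimated boundary moves to the median of that profile. For fixed $\lambda$ and a continuous design density, the squared error is asymptotic to a positive multiple of $N^{-2/3}$, although thresholding the same cell averages achieves $N^{-1}$. If the design density jumps along the whole boundary, no $\lambda$ in this range restores the rate $N^{-1}$, while $\lambda\asymp N$ does.

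**Keywords:** Airy function, boundary estimation, Fisher information, Mumford–Shah functional, nonparametric regression.

## 1 Introduction

When a policy boundary is unknown, its estimated position decides which units count as treated. A grid with $N$ cells per side suggests a precision of about $1/N$. Whether an estimator delivers that precision is a finer question than whether it is consistent.

Gunsilius and Van Dijcke (2024) propose Free Discontinuity Regression (FDR) for such problems. It applies the convex relaxation of Alberti et al. (2003), discretized as in Pock et al. (2009), to cell averages of the data, and reports the $1/2$-level set of the solution. Their convergence theorem keeps the tuning parameters fixed, and the May 2025 revision allows $\lambda=o(N)$. The theorem gives no rate. They also report that computed solutions are indicator functions in practice.

This article determines the rate, its constant and the shape of the error for a two-valued surface with a smooth boundary. This is a favorable case: under a uniform design and for large $\lambda$, the true surface solves the population problem exactly (Alberti et al., 2003, §5.5). Under the sampling and tuning conditions of Sections 2 and 3, we obtain three results.

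First, the solution on the grid is not an indicator. It mixes the two values in a layer of width
$$\delta=\lambda^{-1/3}N^{-2/3},$$
with proportions given by the ground state of a one-dimensional Schrödinger operator.

Second, taking the $1/2$-level set does not cancel this blur. Curvature and unequal sampling on the two sides make the profile asymmetric. The estimated boundary is displaced by $\delta b$, for an explicit deterministic function $b$ on the true boundary.

Third, the displacement limits any strengthening of the convergence theorem. For fixed $\lambda$ and a continuous design density, it makes the squared error of exact order $N^{-2/3}$ for *every* smooth boundary. Under unequal sampling it remains larger than the cell size, by a diverging factor, as long as $\lambda=o(N)$.

The closest earlier work is Caillaud and Chambolle (2023). For total variation denoising of a straight diagonal edge, they show that the standard finite-difference scheme has an energy error of order $N^{-2/3}$. The exponent $2/3$ and its connection to blurring are theirs. Wang and Lucier (2011) give general error bounds for that model, and Condat (2017) documents the directional blur and proposes another discretization. An energy error does not say whether a level set moves, since a symmetric blur leaves the median in place. Our contribution is the limit of the solution itself along curved boundaries, and from it the error of the statistical estimator. Carioni and Patrini (2026) show that the continuum relaxation has a gap for crack-tip boundary data. The mixing studied here has a different source, namely the grid.

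The proof expands the objective in the manner of Anzellotti and Baldo (1993), which identifies the weak limit of the solution. A level set requires strong convergence. We obtain it by comparing the solution with its square, an idea borrowed from renormalized solutions of transport equations (DiPerna and Lions, 1989).

## 2 Free Discontinuity Regression on a Grid

### 2.1 Regression framework

Let $d\ge2$ and $\mathcal X=(0,1)^d$. We observe $n$ independent and identically distributed pairs with $Y_i=f(X_i)+\varepsilon_i$.

**Assumption 1.** *The surface $f$ equals $\beta$ on $\Omega$ and $\alpha$ elsewhere, where $\alpha\ne\beta$ lie in $(0,1)$. The set $\Omega$ is open and nonempty, has closure in $\mathcal X$, and has a $C^\infty$ boundary $\Gamma$.*

We write $\tau=|\beta-\alpha|$ for the jump size, $\omega$ for the outer unit normal, and $\kappa$ for the sum of the principal curvatures, positive on a ball.

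**Assumption 2.** *The density $f_X$ of $X_i$ equals $g_-$ on $\Omega$ and $g_+$ elsewhere in $\mathcal X$, where $g_\pm$ are positive and continuous on $[0,1]^d$. For some $\sigma\ge0$ and all real $s$, $\mathbb E[e^{s\varepsilon_i}\mid X_i]\le e^{\sigma^2s^2/2}$.*

Noiseless data are included. The case $g_+\neq g_-$ arises, for example, when units sort across the boundary.

### 2.2 The estimator

Put $h=1/N$ and divide $\mathcal X$ into $N^d$ cubes $Q_k$ with centers $x_k$. Let $\hat f_k$ be the mean of the $Y_i$ in $Q_k$, and let $\hat g_k$ be a density estimate there. The labels are $t_s=sh$ for $s=1,\dots,N$.

Problem (5) of Gunsilius and Van Dijcke (2024), up to normalization, minimizes
$$\hat E(v)=\sup_p\;h^{d+1}\sum_{k,s}\big(p^x\cdot Dv+p^tD_tv\big)(k,s) \tag{1}$$
over arrays $v(k,s)\in[0,1]$ with $v(k,1)=1$ and $v(k,N)=0$. The supremum is subject to
$$p^t(k,s)\ge\frac{|p^x(k,s)|^2}{4\hat g_k}-\lambda\hat g_k(t_s-\hat f_k)^2,\qquad \Big|h\sum_{s_1\le s\le s_2}p^x(k,s)\Big|\le\nu$$
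for all $k,s,s_1,s_2$. Here $D=(D_1,\dots,D_d)$ and $D_t$ are forward differences divided by $h$, set to zero at the last index.

Let $\hat v$ be any minimizer, extended to be constant on each $Q_k\times(t_s-h,t_s]$. The FDR estimator is
$$\hat u(x)=\max\{t_s:\hat v(k,s)\ge1/2\},\qquad x\in Q_k.$$

**Assumption 3.** *The penalty $\nu>0$ is fixed, $N\to\infty$, and $N^d\le n/\log^4n$. The weights $\hat g_k$ depend only on $X_1,\dots,X_n$, and $\max_k|\hat g_k-N^d\int_{Q_k}f_X|\to0$ in probability.*

The histogram on the same grid satisfies the last condition by Bernstein's inequality. So does $\hat g_k\equiv1$ under a uniform design. A kernel estimate that smooths across a jump of $f_X$ is not covered.

## 3 Statistical Properties

We first describe the limit and then state the convergence theorem and its consequences. Proofs are in Appendix B.

### 3.1 The limiting profile

Suppose $\lambda\to\lambda_\infty\in(0,\infty]$. At each $y\in\Gamma$ define
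$$\gamma=\sum_{i<j}\omega_i^2\omega_j^2(\omega_i-\omega_j)^2,\qquad c=\frac{\nu\gamma}{2},\qquad a_\pm=\tau^2g_\pm\pm\frac{\nu\kappa}{\lambda_\infty}.$$
The factor $\gamma$ records the orientation of the boundary relative to the grid. It vanishes for only finitely many directions. The numbers $a_+$ and $a_-$ are the marginal costs of moving the boundary outward and inward, and we take $\lambda_\infty$ large enough that both are positive.

Let $V_y(z)=a_+z$ for $z\ge0$ and $V_y(z)=a_-|z|$ for $z<0$, and set
$$\Lambda(y)=\inf\Big\{\int_{\mathbb R}\big(c\,\psi'^2+V_y\psi^2\big)\,dz:\ \psi\in H^1(\mathbb R),\ \int\psi^2=1\Big\}. \tag{2}$$
If $\gamma(y)>0$, let $Z_y$ have density $\psi_y^2$, where $\psi_y$ is the positive minimizer. If $\gamma(y)=0$, let $Z_y=0$. Define
$$W(y,z)=\mathbb P(Z_y>z),\qquad b(y)=\operatorname{median}(Z_y).$$

**Proposition 1.** *The function $\Lambda$ is continuous and $b$ is bounded. Where $\gamma>0$, the positive minimizer is unique and*
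$$\psi_y(z)=\psi_y(0)\,\frac{\operatorname{Ai}\big((a_\pm|z|-\Lambda)/(ca_\pm^2)^{1/3}\big)}{\operatorname{Ai}\big(-\Lambda/(ca_\pm^2)^{1/3}\big)}\qquad(\pm z\ge0),$$
*where $\Lambda$ is the smallest positive root of*
$$\sum_\pm a_\pm^{1/3}\,\frac{\operatorname{Ai}'}{\operatorname{Ai}}\Big(-\frac{\Lambda}{(ca_\pm^2)^{1/3}}\Big)=0.$$
*At these points $b$ has the sign of $a_--a_+$, and it vanishes only if $a_+=a_-$.*

### 3.2 Convergence of the estimator

Let $f_\delta$ be $f$ with its boundary moved by $\delta b$. That is, near $\Gamma$ it takes the value $\beta$ at $y+r\omega(y)$ when $r<\delta b(y)$ and the value $\alpha$ otherwise. Away from $\Gamma$ it equals $f$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal X)$ and $dy$ for surface measure.

**Theorem 1.** *Let Assumptions 1–3 hold. There is $\lambda_0$, depending only on $f$, $f_X$ and $\nu$, with the following property. Suppose $\lambda\to\lambda_\infty\in(\lambda_0,\infty]$ and $\lambda/N\to0$, in probability if $\lambda$ depends on the data. Then, for any choice of minimizers, the following limits hold in probability.*

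*(i) For every $M<\infty$,*
$$\int_\Gamma\int_{-M}^M\int_0^1\Big|\hat v(y+\delta z\omega,t)-W(y,z)\mathbb 1_{\{t<\beta\}}-(1-W(y,z))\mathbb 1_{\{t<\alpha\}}\Big|\,dt\,dz\,dy\to0.$$

*(ii) $\delta^{-1}\|\hat u-f_\delta\|^2\to0$.*

*(iii) $\displaystyle\lambda^{1/3}N^{2/3}\,\|\hat u-f\|^2\to B:=\tau^2\int_\Gamma|b(y)|\,dy.$*

Thus FDR recovers the two values, but to leading order it places the jump on the displaced boundary. The constant $B$ does not involve the noise level, so more observations per cell do not reduce it.

### 3.3 Lower bounds and the choice of $\lambda$

By Proposition 1, $B>0$ exactly when $a_+\ne a_-$ at some point with $\gamma>0$. For fixed $\lambda$, curvature is enough.

**Corollary 1.** *Let Assumptions 1–3 hold, let $f_X$ be continuous, and fix $\lambda>\lambda_0$. Then $N^{2/3}\|\hat u-f\|^2$ converges in probability to a strictly positive constant. In particular, $n^{2/(3d)}\|\hat u-f\|^2\to\infty$ in probability for every grid allowed by Assumption 3.*

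For comparison, split the cells into two groups at the midrange of the $\hat f_k$, and assign each group the average of its $\hat f_k$. This rule has squared error $O_P(1/N)$, which is $O_P((\log^4n/n)^{1/d})$ on the finest permitted grid.

The curvature term disappears as $\lambda\to\infty$, but the effect of unequal sampling does not.

**Corollary 2.** *Let Assumptions 1–3 hold with $g_+\ne g_-$ at every point of $\Gamma$. There is $\lambda_1$ such that, for every deterministic sequence with $\lambda_1\le\lambda=O(N)$,*
$$\|\hat u-f\|^2=O_P(1/N)\quad\Longleftrightarrow\quad\liminf\lambda/N>0.$$

## 4 Example: A Circular Boundary

Let $\Omega$ be a disc in the plane, with a uniform design and fixed $\lambda>\lambda_0$. Then $a_+>a_-$ are constant along the circle. By scaling in (2), at the point with normal $(\cos\phi,\sin\phi)$,
$$b=-b_0\,\big|\cos\phi\,\sin\phi\,(\cos\phi-\sin\phi)\big|^{2/3}$$
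for a constant $b_0>0$. The estimated disc is therefore too small and is not round. On the scale $\delta$ it meets the true circle at six points: the four with normals along the axes, and the two with normals $\pm(1,1)/\sqrt2$.

If instead $\lambda\to\infty$ with $\lambda=o(N)$, and the two sides have different constant densities, the angular pattern is the same. The boundary then moves into the side with the lower density.

## 5 Conclusion

For two-valued surfaces with smooth boundaries and large $\lambda=o(N)$, the error of FDR on the scale $\delta$ is a computable displacement created by the grid. The result is asymptotic. The displacement is $(N/\lambda)^{1/3}|b|$ cells, which can be less than one cell on moderate grids or for small $\nu$, and we draw no conclusion about the empirical findings of Gunsilius and Van Dijcke. We have not treated surfaces that vary on either side of the boundary, or penalties $\nu$ that tend to zero.

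## References

Alberti, G., Bouchitté, G. and Dal Maso, G. (2003), 'The calibration method for the Mumford–Shah functional and free-discontinuity problems', *Calculus of Variations and Partial Differential Equations* **16**, 299–333.

Anzellotti, G. and Baldo, S. (1993), 'Asymptotic development by Γ-convergence', *Applied Mathematics and Optimization* **27**, 105–123.

Caillaud, C. and Chambolle, A. (2023), 'Error estimates for finite differences approximations of the total variation', *IMA Journal of Numerical Analysis* **43**, 692–736.

Carioni, M. and Patrini, G. (2026), 'A non-zero gap for the planar Mumford–Shah convex lifting and the nonexistence of crack-tip calibrations', arXiv:2611.26245.

Condat, L. (2017), 'Discrete total variation: New definition and minimization', *SIAM Journal on Imaging Sciences* **10**, 1258–1290.

DiPerna, R. J. and Lions, P.-L. (1989), 'Ordinary differential equations, transport theory and Sobolev spaces', *Inventiones Mathematicae* **98**, 511–547.

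Gunsilius, F. and Van Dijcke, D. (2024), 'Free Discontinuity Regression: With an application to the economic effects of internet shutdowns', arXiv:2309.14630, version of September 2024; revised May 2025.

Huber, P. J. and Ronchetti, E. M. (2009), *Robust Statistics*, 2nd edn, Wiley.

Hütter, J.-C. and Rigollet, P. (2016), 'Optimal rates for total variation denoising', *Conference on Learning Theory*, 1115–1146.

Pock, T., Cremers, D., Bischof, H. and Chambolle, A. (2009), 'An algorithm for minimizing the Mumford–Shah functional', *IEEE International Conference on Computer Vision*, 1133–1140.

Wang, J. and Lucier, B. J. (2011), 'Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing', *SIAM Journal on Numerical Analysis* **49**, 845–868.

## A Notation and Definitions

**Scales.** Put $\eta=(\lambda h)^{1/3}$. Then
$$h=\eta\delta,\qquad\lambda\delta=\eta^2,\qquad\lambda h=\eta^3.$$
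In the setting of Theorem 1, $\eta\to0$, $\delta=O(\eta^2)$ and $h=O(\eta^3)$. Constants $C$ do not depend on $n$, $N$ or $\lambda$.

**Coordinates.** Let $r$ be the signed distance to $\Gamma$, positive outside $\Omega$. Let $\pi$ be the projection onto $\Gamma$, defined on a small fixed tubular neighborhood $\mathcal U$. Write $\Sigma=\Gamma\times\mathbb R$. A cell with center in $\mathcal U$ has coordinates $(y_k,z_k)=(\pi(x_k),r(x_k)/\delta)$. For a function $G$ on $\Sigma$ or $\Gamma$, $G_k$ is its value at these coordinates, and sums containing $G_k$ run over such cells.

We regard a grid function $u$ as constant on cells and put $u^\delta(y,z)=u(y+\delta z\omega(y))$. In these coordinates cells have diameter $O(\eta)$, and the volume element is $\delta(1+O(\delta))\,dy\,dz$ on compact sets. Hence, for uniformly bounded $u$ and $G\in C_c(\Sigma)$,
$$\delta^{-1}h^d\sum_kG_ku_k=\int_\Sigma Gu^\delta+o(1). \tag{3}$$
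The same holds when $G$ is a continuous function times the indicator of a bounded interval in $z$.

Let $\omega^\circ=(\omega_1^2,\dots,\omega_d^2)$, and let $\xi=\omega^\circ-(\omega^\circ\cdot\omega)\omega$ be its tangential part. Then
$$\xi\cdot\omega=0,\qquad|\xi|^2=\xi\cdot\omega^\circ=\sum_j\omega_j^4-\Big(\sum_j\omega_j^3\Big)^2=\gamma.$$
The backward-difference divergence $\operatorname{div}_h$ satisfies $\sum_kA_k\cdot Du_k=-\sum_ku_k\operatorname{div}_hA_k$ for fields $A$ vanishing near $\partial\mathcal X$.

**Fisher information.** For a probability measure $\varrho$ on $\mathbb R$, let
$$J(\varrho)=\sup_{\varphi\in C_c^\infty(\mathbb R)}\ -\int(\varphi'+\varphi^2)\,d\varrho .$$
This is one quarter of the Fisher information for location. It equals $\int\psi'^2$ if $\varrho=\psi^2dz$ with $0\le\psi\in H^1$, and is infinite otherwise (Huber and Ronchetti, 2009, Theorem 4.2). Thus, with $0\cdot\infty=0$, the law of $Z_y$ is the unique minimizer of $cJ(\varrho)+\int V_y\,d\varrho$, and the minimum is $\Lambda(y)$.

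## B Proofs

### B.1 Proof of Proposition 1

For $c>0$, the operator $-c\,\partial_z^2+V_y$ has a confining potential. Its lowest eigenvalue is therefore simple, with a positive $C^2$ eigenfunction. On each half-line the eigenvalue equation is Airy's equation. Choosing the decaying solutions and matching logarithmic derivatives at zero gives the two formulas.

Rescaling $z$ shows that $\Lambda$ is $c^{1/3}$ times a finite concave function of $(a_+,a_-)\in(0,\infty)^2$. Hence $\Lambda$ is continuous, also where $c=0$. Moreover, $|b|\le2\mathbb E|Z_y|\le2\Lambda/\min(a_+,a_-)$.

For the sign, put $\psi_\pm(z)=\psi_y(\pm z)$ for $z\ge0$. Then
$$c\,(\psi_+'\psi_--\psi_+\psi_-')'=(a_+-a_-)\,z\,\psi_+\psi_- .$$
The Wronskian vanishes at infinity, so it is negative if $a_+>a_-$. In that case $\psi_+/\psi_-$ decreases strictly from $1$. This gives $\mathbb P(Z_y>0)<1/2$ and $b<0$. The case $a_+<a_-$ is symmetric, and $\psi_y$ is even when $a_+=a_-$. ∎

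### B.2 Preliminary lemmas

If $\hat E(v)<\infty$, then $v(k,\cdot)$ is nonincreasing, because $p^t$ has no upper bound. Each cell therefore carries a probability distribution on labels, with mass $v(k,s)-v(k,s+1)$ at $t_s$, $s<N$. Write $\langle\cdot\rangle_k$ for the average under this distribution. For $v=\hat v$, the value $\hat u_k$ is one of its medians.

Optimizing over $p^t$ in (1) gives
$$\hat E(v)=R(v)+\lambda h^d\sum_k\hat g_k\langle(t-\hat f_k)^2\rangle_k,$$
where $R=h^d\sum_kR_k$ and
$$R_k(v)=\sup\Big\{h\sum_sp(t_s)\cdot Dv(k,s)-\frac{\langle|p|^2\rangle_k}{4\hat g_k}\ :\ \Big|h\sum_{s_1\le s\le s_2}p(t_s)\Big|\le\nu\ \ \forall s_1,s_2\Big\}\ge0 .$$
With $f_k=f(x_k)$, define
$$L(v)=h^d\sum_k\hat g_k\langle(t-f_k)^2\rangle_k,\qquad F=R+\lambda L .$$
Throughout we may assume $\tfrac12\inf f_X\le\hat g_k\le2\sup f_X$, since this holds with probability tending to one.

**Lemma 1.** *(a) If $\Phi\in C^2([0,1];\mathbb R^d)$ has an image of diameter at most $\nu$, then*
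$$R_k\ge\sum_jD_j\langle\Phi_j\rangle_k-\frac{\langle|\Phi'|^2\rangle_k}{4\hat g_k}-Ch,$$
*where $C$ depends on $\Phi$ only through its $C^2$ norm.*

*(b) If every cell puts mass $w_k$ on one fixed label and $1-w_k$ on another, then $R_k\le\nu|Dw_k|$.*

*Proof.* For (a), the choice $p(t)=(\Phi(t)-\Phi(t-h))/h$ is admissible. It satisfies $p=\Phi'+O(h)$ and $h\sum_sp(t_s)v(k',s)=\langle\Phi\rangle_{k'}-\Phi(0)$ for every $k'$. For (b), $Dv(k,s)$ equals $\pm Dw_k$ on one interval of $s$ and vanishes elsewhere. ∎

In (a), a different $\Phi$ may be used for each $k$. The next lemma bounds the noise against a discrete total variation, as in Hütter and Rigollet (2016).

**Lemma 2.** *There are events $\mathcal A_n$, not depending on $\lambda$, with $\mathbb P(\mathcal A_n)\to1$. On them the convergence of the weights in Assumption 3 is uniform and, for all $v$ of finite energy,*
$$|\hat E(v)-F(v)-\mathrm{const}|\le C\lambda h\Big(1+\frac{R(v)}{\sqrt{\log n}}\Big),$$
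*where the constant on the left does not depend on $v$.*

*Proof.* By Chernoff's bound and Assumption 3, we may require that each cell contains at least $nh^d/C$ observations. We may also require that the error in the weights is below a deterministic null sequence.

Put $m_k=\langle t\rangle_k-f_k$, and let $e_k$ be $\hat g_k$ times the mean of the $\varepsilon_i$ in $Q_k$. The cells meeting $\Gamma$ have total volume $O(h)$, so
$$\hat E-F=\mathrm{const}-2\lambda h^d\sum_ke_km_k+O(\lambda h).$$

Given the design, the $e_k$ are independent and sub-Gaussian with variance proxy $C/\log^4n$. Regard the indices $k$ as periodic. There are at most $n^2$ boxes whose side is $2^\ell\le N$ cells for some $\ell\geq0$. By a union bound, with probability tending to one, the average of $e$ over each such box is at most
$$C2^{-\ell d/2}(\log n)^{-3/2}\le C2^{-\ell}(\log n)^{-3/2}$$
in absolute value. This completes the definition of $\mathcal A_n$.

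Apply Lemma 1(a) with $\Phi(t)$ equal to $\nu t$ times a unit vector. It gives $h^d\sum_k|Dm_k|\le C(1+R)$, and periodic differences add only $O(1)$.

Let $A_\ell$ average over the shifts in $\{0,\dots,2^\ell-1\}^d$, and let $B_\ell$ average over the shifts in $\{0,2^\ell\}^d$. Since $A_{\ell+1}=A_\ell B_\ell$,
$$m=\sum_{\ell<\ell_*}A_\ell(I-B_\ell)m+A_{\ell_*}m,\qquad\ell_*=\lfloor\log_2N\rfloor .$$
We have $h^d\sum_k|((I-B_\ell)m)_k|\le C2^\ell h(1+R)$. After moving $A_\ell$ onto $e$, each of the first $\ell_*$ terms contributes at most $Ch(1+R)(\log n)^{-3/2}$ to $|h^d\sum_k e_km_k|$. The last term contributes at most $Ch$. ∎

The following lemma shows how the orientation factor $\gamma$ arises from forward differences.

**Lemma 3.** *Let $\eta\to0$ with $\lambda$ bounded away from zero. Let $u$ be a uniformly bounded sequence of grid functions with $u^\delta\to U$ weak-$*$ on compact subsets of $\Sigma$. For $G\in C_c^\infty(\Sigma)$,*
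$$h^d\sum_kG_k\,\omega_k\cdot Du_k\to-\int_\Sigma UG_z, \tag{4}$$
$$\eta^{-1}h^d\sum_kG_k\,\xi_k\cdot Du_k\to\frac12\int_\Sigma\gamma\,UG_{zz}. \tag{5}$$

*Proof.* View $G\omega$ and $G\xi$ as fields in $x$ through $(\pi(x),r(x)/\delta)$. Their derivatives of order $i$ are $O(\delta^{-i})$, so each such field $A$ satisfies
$$\operatorname{div}_hA=\operatorname{div}A-\frac h2\sum_j\partial_j^2A_j+O(h^2\delta^{-3}).$$
For $A=G\omega$, this gives $\delta\operatorname{div}_hA=G_z+o(1)$.

For $A=G\xi$, the identity $\xi\cdot\omega=0$ gives $\operatorname{div}A=O(1)$, and $\xi\cdot\omega^\circ=\gamma$ gives $\sum_j\partial_j^2A_j=\delta^{-2}\gamma G_{zz}+O(\delta^{-1})$. Hence
$$(\delta/\eta)\operatorname{div}_hA=-\tfrac12\gamma G_{zz}+O(\eta).$$
Sum by parts and use (3). ∎

### B.3 Proof of Theorem 1

By the subsequence criterion for convergence in probability, it suffices to consider a deterministic sequence of samples in $\mathcal A_n$ along which $\lambda\to\lambda_\infty$ and $\eta\to0$. We may pass to further subsequences, because the limits we find do not depend on them.

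Fix a smooth field $\Xi$ with compact support in $\mathcal X$, with $|\Xi|\le1$ and $\Xi=\nabla r$ on $\mathcal U$. Put $\Xi_k=\Xi(x_k)$ and $\chi_k=\mathbb 1_\Omega(x_k)$. For a grid function $w$ with values in $[0,1]$, define
$$T(w)=h^d\sum_k\big(|Dw_k|+\Xi_k\cdot Dw_k\big),$$
a sum of nonnegative terms. Summation by parts and $\int_\Omega\operatorname{div}\Xi=|\Gamma|$ give
$$-h^d\sum_k\Xi_k\cdot Dw_k=|\Gamma|+h^d\sum_k(w_k-\chi_k)\operatorname{div}_h\Xi_k+O(h). \tag{6}$$
For bounded $z_k$ we have $\operatorname{div}_h\Xi_k=\kappa(y_k)+o(1)$ uniformly.

**Step 1: An upper bound for the energy.** We claim that
$$F(\hat v)\le\nu|\Gamma|+\eta^2\Big(\int_\Gamma\Lambda+o(1)\Big). \tag{7}$$

Given $\epsilon>0$, there are $M$ and a smooth $\rho\ge0$ on $\Sigma$, positive exactly when $|z|<M$, such that $\int\rho\,dz=1$ for all $y$ and
$$\int_\Sigma\Big(\frac{c\rho_z^2}{4\rho}+V\rho\Big)\le\int_\Gamma\Lambda+\epsilon .$$
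To construct it, choose for each $y$ a nearly optimal $\psi\in C_c^\infty$ in (2). By continuity it remains nearly optimal near $y$. Combine finitely many of the densities $\psi^2$ by a partition of unity on $\Gamma$, and mix in a small amount of a smooth density positive exactly on $(-M,M)$. The bound follows from convexity of the integrand in $(\rho,\rho_z)$.

Set $w_k=\int_{z_k}^\infty\rho(y_k,z)\,dz$ in $\mathcal U$ and $w_k=\chi_k$ elsewhere. Let $v^\circ$ put mass $w_k$ on the label nearest $\beta$ and the rest on the label nearest $\alpha$. Then $\lambda L(v^\circ)=\lambda\tau^2h^d\sum_k\hat g_k|w_k-\chi_k|+O(\eta^3)$. Lemma 1(b), (6) and (3) give
$$F(v^\circ)\le\nu|\Gamma|+\nu T(w)+\eta^2\Big(\int_\Sigma V\rho+o(1)\Big).$$

By Taylor expansion, the vector $P_k=-\delta Dw_k$ satisfies
$$P_k=\Big(\rho\,\omega+\frac\eta2\rho_z\,\omega^\circ\Big)_k+O(\eta^2).$$
Also $T(w)=\delta^{-1}h^d\sum_k(|P_k|-\omega_k\cdot P_k)$, and only cells with $|z_k|\le M+O(\eta)$ contribute. When $\omega\cdot P>0$,
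$$|P|-\omega\cdot P\le\frac{|P-(\omega\cdot P)\omega|^2}{2\,\omega\cdot P}. \tag{8}$$

Since $\rho\ge0$ and $\rho_{zz}$ is bounded, $|\rho_z|\le C\sqrt\rho$. For a large constant $C_1$, the right side of (8) is therefore $O(\eta^2)$ where $\rho\ge C_1\eta^2$. Where $\rho<C_1\eta^2$, we have $|P|=O(\eta^2)$. So all summands are $O(\eta^2)$ uniformly.

On compact subsets of $\{|z|<M\}$, the right side of (8) equals $\eta^2(\gamma\rho_z^2/(8\rho)+o(1))$ uniformly. Hence
$$\limsup\ \nu\eta^{-2}T(w)\le\int_\Sigma \frac{c\rho_z^2}{4\rho}.$$
Lemma 2 and the minimality of $\hat v$ show first that $F(\hat v)$ is bounded, and then that $F(\hat v)\le F(v^\circ)+O(\eta^3)$. Letting $\epsilon\to0$ proves (7).

**Step 2: A lower bound and the choice of $\lambda_0$.** From now on all averages refer to $\hat v$. Define
$$\theta(t)=\frac{(t-\alpha)^2}{(t-\alpha)^2+(t-\beta)^2},\qquad\vartheta=\theta(1-\theta),\qquad w_k=\langle\theta\rangle_k,\qquad q_k=\langle\vartheta\rangle_k .$$
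We have $\theta(f_k)=\chi_k$ and $\theta'(\alpha)=\theta'(\beta)=0$. Consequently, on $[0,1]$,
$$|\theta(t)-\chi_k|+\vartheta(t)+\theta'(t)^2+\vartheta'(t)^2\le C(t-f_k)^2. \tag{9}$$

Apply Lemma 1(a) with $\Phi=\nu\theta\,Dw_k/|Dw_k|$, or with $\Phi=0$ if $Dw_k=0$. Together with (6), this yields
$$F(\hat v)\ge\nu|\Gamma|+\nu T(w)+h^d\sum_k\langle\Psi_k\rangle_k-Ch,$$
where
$$\Psi_k(t)=\lambda\hat g_k(t-f_k)^2+\nu(\theta(t)-\chi_k)\operatorname{div}_h\Xi_k-\frac{\nu^2\theta'(t)^2}{4\hat g_k}.$$
By (9), we can choose $\lambda_0>0$ so that $\Psi_k\ge\frac12\lambda\hat g_k(t-f_k)^2$ for $\lambda\ge\lambda_0$. We enlarge it if needed so that $a_\pm>0$. Comparison with (7) gives
$$\nu\eta^{-2}T(w)+\eta^{-2}h^d\sum_k\langle\Psi_k\rangle_k\le\int_\Gamma\Lambda+o(1). \tag{10}$$
In particular, $T(w)=O(\eta^2)$ and $L(\hat v)=O(\delta)$.

**Step 3: Only the values $\alpha$ and $\beta$ survive.** Both $\theta+\vartheta$ and $\theta-\vartheta$ take values in $[0,1]$. Apply Lemma 1(a) with $\Phi=-\nu\Xi_k(\theta\pm\vartheta)$, choosing the better sign in each cell. By (6) and (9),
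$$R(\hat v)\ge\nu|\Gamma|+\nu h^d\sum_k|\Xi_k\cdot Dq_k|-CL(\hat v)-Ch.$$
With (7), this shows $h^d\sum_k|\Xi_k\cdot Dq_k|\to0$. By (4), any weak-$*$ limit of $q^\delta$ is independent of $z$. It is also integrable over $\Sigma$, because $h^d\sum_kq_k\le CL(\hat v)=O(\delta)$. Hence it is zero, and $q^\delta\to0$ in $L^1_{\rm loc}$ since $q\ge0$.

Let $\varphi$ be continuous on $[0,1]$. As $\vartheta$ vanishes only at $\alpha$ and $\beta$, for every $\epsilon>0$ we have $|\varphi-\varphi(\beta)\theta-\varphi(\alpha)(1-\theta)|\le\epsilon+C_\epsilon\vartheta$. Therefore
$$\langle\varphi\rangle^\delta-\varphi(\beta)w^\delta-\varphi(\alpha)(1-w^\delta)\to0\quad\text{in }L^1_{\rm loc}(\Sigma). \tag{11}$$

**Step 4: The weak limit.** Let $w^\delta\to\bar w$ weak-$*$ on compact sets. By (3) and (11), for each $M$,
$$\eta^{-2}h^d\sum_{|r(x_k)|\le M\delta}\langle\Psi_k\rangle_k\to\int_\Gamma\Big(a_+\int_0^M\bar w\,dz+a_-\int_{-M}^0(1-\bar w)\,dz\Big)dy. \tag{12}$$

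Let $\varrho_N$ be the measure on $\Sigma$ with mass $h^d|Dw_k|$ at $(y_k,z_k)$ for each $x_k\in\mathcal U$. By (4) and $T(w)\to0$, these measures converge vaguely to $\varrho=-\partial_z\bar w$. Thus $\bar w$ is nonincreasing in $z$. By (10), the right side of (12) is bounded in $M$, so $\bar w(y,\cdot)$ decreases from $1$ to $0$ for almost every $y$. It follows that $\varrho=\varrho_y(dz)\,dy$ for probability measures $\varrho_y$. The right side of (12) increases to $\int V\,d\varrho$ as $M\to\infty$.

Define $\zeta_k$ by
$$-Dw_k=|Dw_k|\,(\omega_k+\eta\zeta_k),$$
with $\zeta_k=0$ if $Dw_k=0$. Since $|\omega_k+\eta\zeta_k|=1$, we have $|Dw_k|+\omega_k\cdot Dw_k=\frac12\eta^2|\zeta_k|^2|Dw_k|$. Hence
$$\eta^{-2}T(w)\ge\frac12\int|\zeta|^2d\varrho_N .$$
For $G\in C_c^\infty(\Sigma)$, (5) gives $\int G\,\xi\cdot\zeta\,d\varrho_N\to-\frac12\int\gamma G_z\,d\varrho$. Expanding a square,
$$\int|\zeta|^2d\varrho_N=\int|\zeta-G\xi|^2d\varrho_N-\int\gamma(G_z+G^2)\,d\varrho+o(1). \tag{13}$$

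We deduce that
$$\liminf\int|\zeta|^2d\varrho_N\ge\int_\Gamma\gamma\,J(\varrho_y)\,dy. \tag{14}$$
Indeed, take a sequence $\varphi_1=0,\varphi_2,\dots$ that is dense in $C_c^\infty(\mathbb R)$ for the $C^1$ norm. Partition $\Gamma$ into measurable sets $\Gamma_1,\dots,\Gamma_I$ according to which of the first $I$ functions is best in the definition of $J(\varrho_y)$. Use (13) for $G=\sum_{i\le I}\phi_i(y)\varphi_i(z)$, where the smooth $\phi_i$ converge boundedly and almost everywhere to $\mathbb 1_{\Gamma_i}$. Then let $I\to\infty$ by monotone convergence.

Combining (10), (12) and (14),
$$\int_\Gamma\Big(cJ(\varrho_y)+\int V_y\,d\varrho_y\Big)dy\le\int_\Gamma\Lambda .$$
The integrand on the left is at least $\Lambda(y)$. So $\varrho_y$ is the law of $Z_y$ for almost every $y$, which means $\bar w=W$.

The lower bounds (12) and (14) now exhaust the right side of (10). This has two consequences. The first is
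$$\lim_{M\to\infty}\limsup_{n}\ \delta^{-1}h^d\sum_{|r(x_k)|>M\delta}\langle(t-f_k)^2\rangle_k=0. \tag{15}$$
For the second, put $\rho=\psi_y^2$ and $\varphi_*=\psi_y'/\psi_y$ on $\Sigma_+=\{\gamma>0\}\times\mathbb R$, and $\varphi_*=0$ elsewhere. Then $\int|\zeta|^2d\varrho_N\to\int\gamma\varphi_*^2\,d\varrho$. Since $\rho_z=2\varphi_*\rho$, (13) becomes
$$\lim\int|\zeta-G\xi|^2d\varrho_N=\int\gamma(\varphi_*-G)^2d\varrho\qquad\text{for all }G\in C_c^\infty(\Sigma). \tag{16}$$

**Step 5: Strong convergence.** Let $(w^\delta)^2\to S$ weak-$*$ on compact sets, so that $W^2\le S\le W$. We show $S=W^2$. This is immediate where $\gamma=0$, since there $W$ is $0$ or $1$.

Fix $0\le H\in C_c^\infty(\Sigma_+)$ and put $I_N=\int H\,\delta|Dw|\,d\varrho_N$. The exact chain rule
$$D_j(w^2)=2wD_jw+h(D_jw)^2$$
gives
$$\eta^{-1}h^d\sum_kH_k\,\xi_k\cdot D(w^2)_k=-\int2wH\,\xi\cdot\zeta\,d\varrho_N+\int H\,\delta|Dw|\sum_j\xi_j(\omega_j+\eta\zeta_j)^2\,d\varrho_N. \tag{17}$$
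The left side tends to $\frac12\int_\Sigma\gamma SH_{zz}$ by (5). The first term on the right is bounded, by Cauchy–Schwarz.

In the last term, the inner sum is $\gamma+O(\eta|\zeta|)$. Since $h|Dw|\le\sqrt d$, the error from replacing it by $\gamma$ is at most
$$C\int H\,h|Dw|\,|\zeta|\,d\varrho_N\le C\Big(\int H\,h^2|Dw|^2d\varrho_N\Big)^{1/2}\le C(\eta I_N)^{1/2}.$$
As $\gamma$ is bounded away from zero on the support of $H$, (17) implies $I_N\le C+C(\eta I_N)^{1/2}$. So $I_N$ is bounded and the error tends to zero.

For continuous $G$ we have $\delta|Dw|^2\ge2G|Dw|-G^2/\delta$. Use (3) and $\varrho_N\to\varrho$, and then let $G\to\rho$ in $L^2(\operatorname{supp}H)$. This gives
$$\liminf\int\gamma H\,\delta|Dw|\,d\varrho_N\ge\int_\Sigma\gamma H\rho^2 .$$

It remains to find the limit of the first term on the right of (17). Along a subsequence, $2w\varrho_N$ converges vaguely to a measure $\varsigma$ with $0\le\varsigma\le2\varrho$. The chain rule also gives
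$$h^d\sum_kH_k\,\omega_k\cdot D(w^2)_k=-\int2wH\,d\varrho_N+O\big(T(w)+\eta I_N\big).$$
By (4), $\varsigma=-S_z$ on $\Sigma_+$. In particular $|S_z|\le2\rho$ there.

Now replace $\zeta$ by $G\xi$ in that term. By (16) and Cauchy–Schwarz, this changes its limit points by at most $C\|\varphi_*-G\|_{L^2(\gamma\varrho)}$. After the replacement the term converges to $-\int\gamma HG\,d\varsigma$. Letting $G\to\varphi_*$ in $L^2(\gamma\varrho)$ shows that the original term converges to $\int_\Sigma\gamma H\varphi_*S_z$.

Passing to the limit in (17), we obtain
$$\frac12\int_\Sigma\gamma SH_{zz}\ge\int_\Sigma\gamma H(\varphi_*S_z+\rho^2).$$
Take $H$ to be a function of $y$ times a function of $z$ from a countable dense family. For almost every $y$ with $\gamma(y)>0$, it follows that $S(y,\cdot)$ is Lipschitz and
$$\tfrac12S_{zz}-\varphi_*S_z\ge\rho^2$$
in distributions on $\mathbb R$.

The function $W^2$ satisfies this relation with equality, because $W_z=-\rho$ and $\rho_z=2\varphi_*\rho$. The difference $\Delta=S-W^2$ therefore satisfies
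$$(\Delta_z/\rho)_z=(\Delta_{zz}-2\varphi_*\Delta_z)/\rho\ge0 .$$
So $\Delta_z$ can change sign only from negative to positive, and on any compact interval $\Delta$ is largest at an endpoint. But $0\le\Delta\le W(1-W)$, which tends to zero as $z\to\pm\infty$. Hence $\Delta=0$. We conclude that $w^\delta\to W$ in $L^2_{\rm loc}(\Sigma)$.

**Step 6: The estimator.** Combine Step 5 with (11) for a countable dense set of $\varphi$. Along a subsequence, for almost every $(y,z)$, the label distribution at $y+\delta z\omega$ converges weakly to the law with mass $W(y,z)$ at $\beta$ and the rest at $\alpha$. Bounded convergence gives (i).

We have $W>1/2$ for $z<b(y)$ and $W<1/2$ for $z>b(y)$. The medians therefore converge: $\hat u^\delta\to\beta$ almost everywhere on the first set, and $\hat u^\delta\to\alpha$ almost everywhere on the second. So the region $\{|r|\le M\delta\}$ contributes $o(\delta)$ to $\|\hat u-f_\delta\|^2$.

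For $M>\sup|b|$, we have $f_\delta=f$ outside this region. Every median satisfies
$$(\hat u_k-f_k)^2\le2\langle(t-f_k)^2\rangle_k, \tag{18}$$
so (15) controls the remaining contribution. This proves (ii). Finally, $\|f_\delta-f\|^2=\delta(B+o(1))$, and (iii) follows from the triangle inequality. ∎

### B.4 Proofs of the corollaries

*Corollary 1.* At a point of $\Gamma$ farthest from the origin, all principal curvatures are positive. Near this point $\kappa>0$ and the normal map is a local diffeomorphism. Since $\gamma$ vanishes for only finitely many directions, $\kappa$ and $\gamma$ are both positive on a nonempty open subset of $\Gamma$. There $a_+-a_-=2\nu\kappa/\lambda>0$, so $b<0$. Hence $B>0$, and Theorem 1(iii) applies. The last assertion follows from $N=o(n^{1/d})$. ∎

*The comparison rule.* On $\mathcal A_n$, the cell means of the errors tend to zero uniformly. The midrange thus tends to $(\alpha+\beta)/2$, and every cell not meeting $\Gamma$ is eventually classified correctly. The other cells have total volume $O(h)$ and bounded $\hat f_k$. Each group average is then within $O_P(h+n^{-1/2})$ of its target, so the squared error is $O_P(h)$. ∎

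*Corollary 2.* Choose $\lambda_1>\lambda_0$ with
$$\frac{2\nu\max_\Gamma|\kappa|}{\lambda_1}<\tau^2\min_\Gamma|g_+-g_-|.$$
For every $\lambda_\infty\in[\lambda_1,\infty]$ we then have $a_+\ne a_-$ on all of $\Gamma$. As shown above, $\gamma>0$ somewhere, so $B>0$.

If $\liminf\lambda/N=0$, take a subsequence along which $\lambda/N\to0$ and $\lambda$ converges in $[\lambda_1,\infty]$. Along it, Theorem 1 gives
$$N\|\hat u-f\|^2=(B+o_P(1))(N/\lambda)^{1/3}\to\infty .$$

If $\liminf\lambda/N>0$, then $\lambda\asymp N$. Let $v^\circ$ put all the mass of each cell on the label nearest $f_k$. Lemma 1(b) gives $F(v^\circ)=O(1)$, and Lemma 2 then gives $F(\hat v)=O(1)$ on $\mathcal A_n$. Thus $L(\hat v)=O(1/N)$. By (18), and since the cells meeting $\Gamma$ have volume $O(1/N)$, we obtain $\|\hat u-f\|^2=O_P(1/N)$. ∎
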